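# Sleeping Bandits When Availability Is Confounded with Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study stochastic sleeping bandits in which an adaptive adversary chooses both the available arms and a hidden baseline that is added to every mean reward in that round. Ordinary Thompson Sampling then has linear regret. Our main result is a polynomial-time algorithm with regret $\mathcal O(\sqrt{KT}\ln^4K)$ for $K$ arms, bounded rewards and a known horizon $T$. This is optimal up to the factor $\ln^4K$, and improves on the order $K\sqrt T$ given by earlier methods. We also show that a paired form of Thompson Sampling has logarithmic regret, with a coefficient governed by maximum spanning forests of an availability graph. We prove a lower bound of the same order for Bernoulli means near $1/2$, on every sequence whose availability sets recur with positive frequency.

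## 1 INTRODUCTION

In the *sleeping multi-armed bandit* (SMAB) problem, a learner pulls one arm per round from a changing set and competes with the best arm in that set. Kleinberg et al. (2010) showed that the optimal regret has order $\ln T\sum_i 1/\Delta_{i,i+1}$, where $\Delta_{i,i+1}$ is the gap between consecutive means. Chatterjee et al. (2017) proved that Thompson Sampling attains this order. They also refined the bound to reflect how often each arm is available.

These results assume that an arm's mean reward is unrelated to the occasions on which it is awake. The motivating applications often violate this. An advertiser may bid only at hours when everybody clicks, and a network link may be open only when all links are fast. The average reward of an arm then reflects its schedule as well as its quality. Yancey and Settles (2020) met this difficulty in a deployed notification system.

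We therefore give arm $i$ the mean $\mu_i+b_t$ in round $t$. The baseline $b_t$ is hidden and is chosen together with the available set. We call this the *confounded* SMAB problem. Only differences between arms that are awake together can now be measured, and the adversary decides which pairs these are. Learning each pair separately would treat the problem as having $K^2$ unknowns. Pooling the pairs by least squares is unsafe, because an adversary who sees the rewards can align the errors along a long chain of comparisons. We ask whether the rates of the unconfounded problem survive.

**Our contributions**

- We give an algorithm with regret $\mathcal O(\sqrt{KT}\ln^4K)$ against adversaries who see the entire past, for a known horizon (Theorem 1). Its core is an estimator that certifies individual differences from a nearly linear number of adaptively scheduled comparisons (Lemma 1).
- We show that a paired form of Thompson Sampling satisfies the availability-specific bound of Chatterjee et al. despite confounding, up to an absolute factor and an instance-dependent additive constant. We prove a finer bound in terms of spanning forests (Theorem 2).
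- We show that the spanning-forest coefficient is optimal up to an absolute factor on every regular availability sequence, for means in $[0.45,0.55]$ (Theorem 3).
- We show that paired Thompson Sampling can have linear regret for exponentially many rounds in $K$ (Proposition 3). It therefore cannot replace the algorithm of Theorem 1.

## 2 RELATED WORK

Our model is a semiparametric contextual bandit (Greenewald et al., 2017; Krishnamurthy et al., 2018) whose features are the standard basis of $\mathbb R^d$, with $d=K$. Against adaptive adversaries, Krishnamurthy et al. obtained regret $\tilde{\mathcal O}(d\sqrt T)$ and asked whether the order $\sqrt{dT}$ is possible with finitely many actions. Kim and Paik (2019) obtained $\tilde{\mathcal O}(d^{3/2}\sqrt T)$ with Thompson Sampling.

The closest result is that of Kim et al. (2025). They obtain $\tilde{\mathcal O}(\sqrt{KT})$ and logarithmic regret when *every arm is always available*, which lets the learner design its own experiment. Theorem 1 removes that requirement.

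For changing action sets in unconfounded linear bandits, the order $\sqrt{dT}$ comes from layered elimination (Auer, 2002; Chu et al., 2011). We borrow the layers. The confidence bounds of those papers need action sets that are independent of past reward noise, so we cannot use them. Jin (2026) studies the minimax regret of unconfounded linear bandits with adaptive action sets. For sleeping dueling bandits with general preferences, Saha and Gaillard (2021) prove a lower bound with one term for each pair of arms. Additivity reduces this to one term for each edge of a forest.

Our estimator combines several known ideas:

- the rating update of Elo (1978), analyzed for random schedules by Olesker-Taylor and Zanetti (2024);
- gossip averaging (Boyd et al., 2006);
- the entropy potential of the cut-matching game (Khandekar et al., 2007);
- exponentially weighted clusters of low diameter (Miller et al., 2013).

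Its answer-or-ask interface is that of KWIK learning (Li et al., 2008). To our knowledge, the resulting guarantee under adaptive scheduling is new. Other borrowed tools are credited where they are used.

## 3 PRELIMINARIES

### 3.1 THE MODEL

There are $K\ge2$ arms with unknown, distinct qualities $\mu_i\in[0,1]$. For exposition only, we label them so that $\mu_1>\dots>\mu_K$.

In round $t$ the adversary chooses a nonempty set $A_t\subseteq[K]$ and a baseline $b_t$, with $\mu_i+b_t\in[0,1]$ for all $i\in A_t$. It knows $\mu$, the algorithm and everything that happened in earlier rounds. The learner sees $A_t$, pulls $i_t\in A_t$, and receives $r_t\in[0,1]$ with conditional mean $\mu_{i_t}+b_t$. Writing $i_t^*$ for the best arm in $A_t$, the regret is

$$R(T)=\mathbb E\sum_{t=1}^T(\mu_{i_t^*}-\mu_{i_t}).$$

The SMAB problem is the case of a fixed sequence $(A_t)$ and $b_t\equiv0$.

**Table 1: Notation**

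| Notation | Definition |
|---|---|
| $\Delta_{i,j}$, $\Delta_e$ | The gap $\lvert\mu_i-\mu_j\rvert$ of the pair $e=\{i,j\}$. |
| $a_{j,T}$ | Number of rounds $t\le T$ with $j\in A_t$. |
| $w_{i,j}$, $w_e$ | Number of rounds $t\le T$ with $i_t^*=i$ and $j\in A_t$, for $i<j$. |
| $G$ | The availability graph $\{e:w_e\ge1\}$. |
| $E_{\le s}$ | The edges of an edge set $E$ with gap at most $s$. |
| $\mathrm{rk}(E)$ | Largest number of edges in a forest contained in $E$. |
| $F(E)$ | Largest value of $\sum_e1/\Delta_e$ over forests contained in $E$. |
| $\Phi$ | $\int_0^\infty F(\{e\in G:\ln w_e>x\})\,dx$. |
| $C$ | An absolute constant, which may change between occurrences. |

The weight of a forest equals the integral, against $ds/s^2$, of its number of edges with gap at most $s$. Kruskal's forest maximizes this number for all $s$ at once. Hence

$$F(E)=\int_0^\infty \mathrm{rk}(E_{\le s})\,\frac{ds}{s^2}.\tag{1}$$

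The algorithm TS-SMAB of Chatterjee et al. keeps a Beta posterior for each arm, starting from the uniform prior. It pulls the available arm with the largest posterior sample.

**Proposition 1.** *On a confounded instance with two arms, TS-SMAB has $R(T)\ge\frac12\lfloor T/3\rfloor$.*

*Proof.* Let $\mu=(1,0)$. Cycle through the sets $\{1\},\{2\},\{1,2\}$ with baselines $-1,1,0$. Before the $k$-th occurrence of $\{1,2\}$, arm 1 has $k$ failures and fewer than $k$ successes. Arm 2 has $k$ successes and fewer than $k$ failures. Its posterior stochastically dominates that of arm 1, so it is pulled with probability at least $1/2$. ∎

Both of our algorithms remove the baseline by randomizing, as in Greenewald et al. (2017). To *compare* two available arms $u\ne v$, toss a fair coin. On heads, pull $u$ and set $y=2r_t-1$. On tails, pull $v$ and set $y=1-2r_t$.

The outcome $y$ lies in $[-1,1]$ and has conditional mean $\mu_u-\mu_v$. By Hoeffding's lemma, the noise $\xi=y-(\mu_u-\mu_v)$ satisfies

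$$\mathbb E\big[e^{\lambda\xi}\mid\text{everything before the toss}\big]\le e^{\lambda^2/2}\qquad(\lambda\in\mathbb R).\tag{2}$$

### 3.2 THE ALGORITHMS

A *refiner* with parameters $(\varepsilon,\delta)$ is a procedure that receives queries $(u,v,h)$. The *hint* $h$ is meant to be within $\varepsilon$ of $\mu_u-\mu_v$. The refiner either answers with an improved estimate or requests one comparison of $u$ and $v$. We build one from Elo ratings in Section 4.2. Algorithm 1 uses one refiner for each scale $\varepsilon_\ell=2^{-\ell}$.

**Algorithm 1: Elo-SMAB**

The parameters are $M$ and $\delta_0,\dots,\delta_{M-1}$. Refiner $\ell$ has parameters $(\varepsilon_\ell,\delta_\ell)$ and keeps its state between rounds. In round $t$:

1. Set $B_0=A_t$ and $h_0\equiv0$.
2. For $\ell=0,\dots,M-1$:
   - For each pair $\{u,v\}\subseteq B_\ell$, send $(u,v,h_\ell(u,v))$ to refiner $\ell$. If it requests a comparison, make it, return the outcome and end the round. Otherwise record the answer as $h_{\ell+1}(u,v)=-h_{\ell+1}(v,u)$.
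   - Set $B_{\ell+1}=\{v\in B_\ell: h_{\ell+1}(u,v)\le\varepsilon_{\ell+1}\text{ for all }u\in B_\ell\setminus\{v\}\}$. If this set is empty, pull any arm of $B_\ell$ and end the round.
3. Pull any arm of $B_M$.

For the second algorithm, regard past comparisons as a multigraph on $[K]$. If comparison $s$ was between $u$ and $v$, let $\chi_s=\mathbf 1_u-\mathbf 1_v$. Define

$$L=\sum_s\chi_s\chi_s^\top,\qquad \hat\mu=L^+\sum_sy_s\chi_s,$$

where $L^+$ is the pseudoinverse. The *effective resistance* is $\rho(u,v)=(\mathbf 1_u-\mathbf 1_v)^\top L^+(\mathbf 1_u-\mathbf 1_v)$ if $u$ and $v$ are connected, and $\infty$ otherwise.

**Algorithm 2: Paired Thompson Sampling**

In round $t$:

1. If $A_t$ contains arms from different components of the multigraph, compare two such arms and end the round.
2. Draw $\theta,\theta'$ independently from $\mathcal N(\hat\mu,16L^+)$. Let $u$ and $v$ be their maximizers over $A_t$.
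3. If $u\neq v$, compare them. Otherwise pull $u$ and record nothing.

Algorithm 2 does not use the horizon. Drawing two samples is a device from dueling bandits (Wu and Liu, 2016).

## 4 REGRET ANALYSIS

Our main result is the following.

**Theorem 1.** *For each of the bounds below, there are parameters depending only on $K$ and $T$ with which Elo-SMAB satisfies that bound for every $\mu$ and every adaptive adversary:*

$$\text{(a)}\quad R(T)\le C\sqrt{KT}\,\ln^4K;\qquad\qquad\text{(b)}\quad R(T)\le C\ln^7K\,\ln(KT)\,\mathbb E[F(G)]+6.$$

*Each round takes a number of arithmetic operations polynomial in $K$ and $\ln T$.*

Part (a) also holds when qualities are tied. For $T\ge K$, classical bandits already force regret $\Omega(\sqrt{KT})$ (Lattimore and Szepesvári, 2020, Chapter 15). Sleeping, confounding and adaptivity together therefore raise the minimax regret by a factor of at most $\mathcal O(\ln^4K)$.

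On a fixed instance, Algorithm 2 removes the logarithms of $K$ from the leading term.

**Theorem 2.** *Against every adaptive adversary, Paired Thompson Sampling satisfies*

$$R(T)\le C\,\mathbb E[\Phi]+\mathcal O(1),$$

*where the last term depends only on $K$ and $\mu$.*

The next proposition relates these quantities to the known bounds.

**Proposition 2.** *We have $F(G)\le\sum_{j=2}^K1/\Delta_{j-1,j}$ and*

$$\Phi\le\min\Big\{F(G)\ln T,\ \sum_{j=2}^K\frac{\ln\max(a_{j,T},1)}{\Delta_{j-1,j}}\Big\}.$$

*Proof.* The number $\mathrm{rk}(E_{\le s})$ counts the arms $j$ that are not the best in their component of $E_{\le s}$. A path from the best arm of the component to $j$ contains an edge $\{i,k\}$ with $i<j\le k$. Hence $\Delta_{j-1,j}\le s$. If every edge of $E$ has $\ln w_e>x$, then also $\ln a_{j,T}>x$, since $j$ lies on an edge. Integrating with (1) gives both sums. Finally, $w_e\le T$ gives $\Phi\le F(G)\ln T$. ∎

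Chatterjee et al. prove the bound $\sum_{i<j}32\ln(a_{j,T})\Delta_{i,i+1}/\Delta_{i,j}^2+\mathcal O(1)$ for $b_t\equiv0$. Its terms with $i=j-1$ already sum to at least $32\Phi$. Theorem 2 thus recovers their bound under confounding, up to constants.

Call a fixed infinite availability sequence *regular* if every set that occurs in it has positive lower frequency. For such a sequence, $G$ is the same for all large $T$.

**Theorem 3.** *Fix a regular sequence, and an algorithm that may know this sequence and $T$. Suppose that its regret on the sequence is $\mathcal O(\sqrt T)$ for each Bernoulli instance with distinct qualities and deterministic baselines. Then, for every $\mu\in[0.45,0.55]^K$ with distinct entries, Bernoulli rewards and $b_t\equiv0$,*

$$\liminf_{T\to\infty}\frac{R(T)}{\ln T}\ge\frac{F(G)}{352}.$$

Both algorithms meet this hypothesis. In the setting of Theorem 3, the optimal regret therefore has order $F(G)\ln T$ on each individual sequence, and Paired Thompson Sampling attains it.

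### 4.1 PROOF OF MAIN RESULT (THEOREM 1)

The proof rests on the following lemma.

**Lemma 1 (Certified refinement).** *Let $\varepsilon,\delta\in(0,1]$, $D=\lceil\log_2(8K)\rceil$ and $\Lambda=\ln(2K^2(D+1)/\delta)$. There is a refiner, using $\mathrm{poly}(K)$ operations per query, with the following properties for every adaptively chosen sequence of queries.*

1. *It requests at most $C|U|D^7\Lambda/\varepsilon^2$ comparisons, where $U$ is the set of arms that appear in queries.*
2. *There is an event $\mathcal E$ of probability at least $1-\delta$ on which the following holds: if all hints have error at most $\varepsilon$, then all answers have error at most $\varepsilon/2$.*

*Proof of Theorem 1.* Let $\mathcal E_\ell$, $U_\ell$ and $\Lambda_\ell$ refer to refiner $\ell$. Let $J$ be the least $\ell$ for which $\mathcal E_\ell$ fails, with $J=M$ if there is none.

We claim that in every round that reaches a level $\ell\le J$:

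- $h_\ell$ has error at most $\varepsilon_\ell$ on $B_\ell$;
- $i_t^*\in B_\ell$;
- every $v\in B_\ell$ satisfies $\mu_{i_t^*}-\mu_v\le2\varepsilon_\ell$.

This is immediate for $\ell=0$. Suppose it holds at level $\ell<J$ in all rounds. By Lemma 1, $h_{\ell+1}$ has error at most $\varepsilon_{\ell+1}$. Thus $h_{\ell+1}(u,i_t^*)\le\varepsilon_{\ell+1}$ for every $u$, and $i_t^*$ survives. Any other survivor $v$ has $\mu_{i_t^*}-\mu_v\le h_{\ell+1}(i_t^*,v)+\varepsilon_{\ell+1}\le2\varepsilon_{\ell+1}$. This proves the claim.

Each round either ends with a comparison at a level $\ell<J$ or pulls an arm of $B_J$. Since $\mathbb P(J=\ell)\le\delta_\ell$ for $\ell<M$,

$$R(T)\le CD^7\,\mathbb E\sum_{\ell<J}\frac{|U_\ell|\Lambda_\ell}{\varepsilon_\ell}+2T\Big(\varepsilon_M+\sum_{\ell<M}\delta_\ell\varepsilon_\ell\Big).\tag{3}$$

(a) If $T\le KD^8$, the trivial bound $R(T)\le T$ suffices. Otherwise take $M=\lceil\log_2(\sqrt{T/K}/D^4)\rceil$ and $\delta_\ell=4^{\ell-M}$. The confidence level varies with the scale, as in Audibert and Bubeck (2009). Then $\Lambda_\ell\le CD(M-\ell)$, and $\sum_{\ell<M}(M-\ell)2^\ell\le2^{M+1}$. So (3) gives

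$$R(T)\le CKD^82^M+4T2^{-M}\le C\sqrt{KT}\,D^4.$$

(b) Take $M=\lceil\log_2T\rceil$ and $\delta_\ell=1/T$. The last term of (3) is at most 6, and $\Lambda_\ell\le C\ln(KT)$. For $\ell<J$, the claim shows that each arm of $U_\ell$ lies on an edge of $G_{\le2\varepsilon_\ell}$. Hence

$$\frac{|U_\ell|}{\varepsilon_\ell}\le\frac{2\,\mathrm{rk}(G_{\le2\varepsilon_\ell})}{\varepsilon_\ell}\le8\int_{2\varepsilon_\ell}^{4\varepsilon_\ell}\mathrm{rk}(G_{\le s})\frac{ds}{s^2}.$$

By (1), these terms sum to at most $8F(G)$. Both parts follow from $D\le C\ln K$. ∎

### 4.2 PROOF OF KEY LEMMA (LEMMA 1)

**Outline of the proof.** An Elo update averages the errors of two ratings and adds noise. The error of a rating is therefore a known weighted average of the initial errors, plus accumulated noise. When two arms have nearly the same weights, the initial errors almost cancel in their difference, and we can answer. When their weights differ, a comparison increases the entropy of the weights. Entropy is bounded, and this limits both the number of comparisons and the noise.

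This argument needs initial errors that are not much larger than $\varepsilon$. The hints supply them, but only within a small radius of a reference arm. We therefore keep many overlapping rating tables of small radius, and share each comparison among them.

**The construction.** The refiner maintains the graph of all pairs queried so far. Each edge is labelled with its first hint, and the sign of the label is reversed when the edge is traversed backwards. Let $d$ be the current graph distance, and put

$$Z_v=\sum_{c\in[K]}2^{-d(v,c)}\in[1,K],\qquad\pi_v(c)=\frac{2^{-d(v,c)}}{Z_v}.$$

There is one *table* $(c,k)$ for each $c\in[K]$ and $k\in\{0,\dots,D\}$. Its *weight* is $2^{-k}$. Arm $v$ joins this table, permanently, as soon as $\pi_v(c)\ge2^{-k}$.

In each table, a member $v$ has a rating $x_v$ and a probability vector $p_v$ on $[K]$. When $v$ joins, $p_v$ is the point mass at $v$, and $x_v$ is the sum of the labels along a shortest path from $v$ to $c$. Set

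$$\tau=\frac1{4D},\qquad\alpha=\frac{\varepsilon^2\tau^2}{512\,\Lambda\ln K}\le\frac12.$$

A query $(u,v,h)$ is handled as follows.

1. Insert the edge $\{u,v\}$ if it is new, and admit to each table all arms that now qualify.
2. If some table contains $u$ and $v$ with $\|p_u-p_v\|_1\le\tau$, answer with that table's value of $x_u-x_v$.
3. Otherwise request a comparison, with outcome $y$. In every table containing both arms, make the simultaneous updates

$$\begin{aligned}x_u&\leftarrow x_u+\alpha(y-x_u+x_v),&p_u&\leftarrow(1-\alpha)p_u+\alpha p_v,\\x_v&\leftarrow x_v-\alpha(y-x_u+x_v),&p_v&\leftarrow(1-\alpha)p_v+\alpha p_u.\end{aligned}$$

For the analysis, each table also has *noise variables* $\eta_v$. They start at zero, and an update with noise $\xi$ sets

$$\eta_u\leftarrow(1-\alpha)\eta_u+\alpha\eta_v+\alpha\xi,\qquad\eta_v\leftarrow(1-\alpha)\eta_v+\alpha\eta_u-\alpha\xi.\tag{4}$$

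We use two intermediate results, which are proved in Section 4.3.

**Lemma 2 (Cover).** *After Step 1 of a query $(u,v,h)$, the tables containing both $u$ and $v$ have total weight at least $1/16$. The tables that any one arm ever joins have total weight at most $2(1+\ln K)$.*

**Lemma 3 (One table).** *A table with $m$ members in $U$ is updated at most $2m\ln K/(\alpha\tau^2)$ times. With probability at least $1-2Ke^{-\Lambda}$, all its noise variables satisfy $|\eta_v|\le\varepsilon/8$ at all times.*

*Proof of Lemma 1.* Suppose $N$ comparisons are requested. Count the table updates, each with the weight of its table. Lemmas 2 and 3 give

$$\frac N{16}\le\frac{2\ln K}{\alpha\tau^2}\cdot2(1+\ln K)|U|.$$

Substituting $\alpha$ and $\tau$ proves the first property.

Let $\mathcal E$ be the event that the noise bound of Lemma 3 holds in all $K(D+1)$ tables. By the choice of $\Lambda$, it has probability at least $1-\delta$.

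Fix a table $(c,k)$, and let $f_j$ be the value of $x_j-(\mu_j-\mu_c)$ when arm $j$ joins. At that moment $2^{-d(j,c)}\ge\pi_j(c)\ge2^{-D}$, so $d(j,c)\le D$. If the hints are accurate, then $|f_j|\le D\varepsilon$.

Since $y=\mu_u-\mu_v+\xi$, the errors $x_v-(\mu_v-\mu_c)$ obey the recursion (4). By induction, every member $v$ satisfies

$$x_v-(\mu_v-\mu_c)=\sum_jp_v(j)f_j+\eta_v,$$

where $p_v$ is supported on members. On $\mathcal E$, an answer from this table therefore has error at most $\tau D\varepsilon+2\cdot\varepsilon/8=\varepsilon/2$. ∎

### 4.3 PROOFS OF LEMMAS 2 AND 3

*Proof of Lemma 2.* After Step 1, the arms $u$ and $v$ are adjacent, so their distances to any $c$ differ by at most one. Hence $\pi_u(c)\ge\pi_v(c)/4$, and the numbers $m_c=\min\{\pi_u(c),\pi_v(c)\}$ sum to at least $1/4$.

Those $m_c$ smaller than $2^{-D}$ sum to at most $1/8$. For every other $c$, there is a $k\in\{0,\dots,D\}$ with $m_c/2<2^{-k}\le m_c$, and table $(c,k)$ contains both arms. These tables have total weight at least $1/16$.

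For the second statement, fix $v$. Let $q_s(c)$ be the value of $2^{-d(v,c)}$ after $s$ edge insertions, and let $Z^{(s)}=\sum_cq_s(c)$. Both are nondecreasing in $s$, and $Z^{(0)}=1$. Therefore

$$\max_s\frac{q_s(c)}{Z^{(s)}}\le q_0(c)+\sum_{s\ge1}\frac{q_s(c)-q_{s-1}(c)}{Z^{(s)}}.$$

Summed over $c$, the right side equals $1+\sum_s(Z^{(s)}-Z^{(s-1)})/Z^{(s)}\le1+\ln K$. For each $c$, the tables $(c,k)$ that $v$ joins have total weight at most twice the left side. ∎

*Proof of Lemma 3.* Let $H$ denote entropy in nats. For $\bar p=(1-\alpha)p+\alpha q$, Pinsker's inequality gives

$$\begin{aligned}H(\bar p)-(1-\alpha)H(p)-\alpha H(q)&=(1-\alpha)\mathrm{KL}(p\|\bar p)+\alpha\,\mathrm{KL}(q\|\bar p)\\&\ge\tfrac12\alpha(1-\alpha)\|p-q\|_1^2.\end{aligned}$$

Updates occur only when $\|p_u-p_v\|_1>\tau$. Writing primes for updated values, we get

$$H(p_u')\ge(1-\alpha)H(p_u)+\alpha H(p_v)+\alpha\tau^2/4,\tag{5}$$

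and likewise with $u$ and $v$ exchanged. Each update thus raises $\sum_vH(p_v)$ by at least $\alpha\tau^2/2$. Only members in $U$ can have positive entropy, so this sum is at most $m\ln K$. This proves the first statement.

For the second, fix $\lambda=\pm16\Lambda/\varepsilon$ and put

$$\kappa=\frac{2\lambda^2\alpha}{\tau^2},\qquad g_v=\lambda\eta_v-\kappa H(p_v),\qquad W=\sum_{v\in[K]}e^{g_v}.$$

We take $g_v=0$ for non-members, so admitting an arm does not change $W$. By (4) and (5),

$$g_u'\le(1-\alpha)g_u+\alpha g_v+\lambda\alpha\xi-\lambda^2\alpha^2/2.$$

The pair to be updated is determined before the coin toss. By (2) and convexity, the conditional expectation of $e^{g_u'}$ is at most $(1-\alpha)e^{g_u}+\alpha e^{g_v}$. Adding the corresponding bound for $v$ shows that $W$ is a nonnegative supermartingale, which starts at $K$.

By Ville's inequality, $W$ stays below $e^\Lambda$ except with probability $Ke^{-\Lambda}$. If this holds for both signs of $\lambda$, then at all times

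$$|\eta_v|\le\frac{\Lambda+\kappa\ln K}{|\lambda|}=\frac\varepsilon{16}+\frac{32\Lambda\alpha\ln K}{\varepsilon\tau^2}=\frac\varepsilon8.\qquad∎$$

### 4.4 PROOF OF THEOREM 2

In this subsection, $c$ denotes a positive constant that depends only on $K$ and $\mu$ and may change between occurrences. Let $n$ be the number of comparisons in $T$ rounds.

At the start of round $t$, put $S=\sum_s\xi_s\chi_s$ and $Q_t=S^\top L^+S$. Let $Q=\max_{t\le T}Q_t$. For connected arms $i$ and $j$, the Cauchy–Schwarz inequality gives

$$|(\hat\mu_i-\hat\mu_j)-(\mu_i-\mu_j)|\le\sqrt{\rho(i,j)\,Q_t}.\tag{6}$$

**Lemma 4.** *Let $g$ be a positive integer. Consider a sequence of edges, with repetitions allowed and underlying set $E$. Suppose the endpoints of each edge have effective resistance at least $1/g$ in the multigraph of its predecessors. Then the sequence has length at most $5g\,\mathrm{rk}(E)$.*

**Lemma 5.** *For every $\gamma>0$ we have $\mathbb E[e^{Q/12}]\le\gamma\,\mathbb E[n]+c_\gamma$, where $c_\gamma$ depends only on $K$ and $\gamma$.*

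*Proof of Theorem 2.* Step 1 of Algorithm 2 ends at most $K-1$ rounds, which we set aside. In any other round, let $P_t(j)$ be the conditional probability that $j$ maximizes $\theta$ over $A_t$. The pulled arm has law $P_t$, and a pair $\{i,j\}$ is compared with probability $2P_t(i)P_t(j)$.

Call the round *bad* if $P_t(i_t^*)<1/2$. In a round that is not bad, a suboptimal arm $j$ is pulled with probability at most that of comparing it with $i_t^*$. Let $N_{i,j}$ count the comparisons of $\{i,j\}$ made in Step 3 while $i_t^*=i$. Then

$$R(T)\le K+\mathbb E[\#\text{bad rounds}]+\mathbb E\sum_{e\in G}\Delta_eN_e.\tag{7}$$

**Step 1: Bad rounds.** Following Agrawal and Goyal (2013), we bound from below the chance of selecting $i=i_t^*$.

Suppose first that $\theta$ were centered at the projection of $\mu$ onto the range of $L$. For the other arms $j$ in the component of $i$, the differences $\theta_j-\theta_i$ have nonnegative covariances, because the inverse of a grounded Laplacian is entrywise nonnegative. Those with $j\in A_t$ have negative means. By Slepian's inequality, $i$ would be the maximizer with probability at least $2^{-K}$.

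The likelihood ratio of this law to the actual law of $\theta$ has second moment $e^{Q_t/16}$. The Cauchy–Schwarz inequality therefore gives

$$P_t(i)\ge4^{-K}e^{-Q_t/16}.$$

In a bad round, let $j\ne i$ be the first arm with $P_t(j)\ge1/(2K)$. The Gaussian tail bound gives $\hat\mu_i-\hat\mu_j\le4\sqrt{2\rho(i,j)\ln(2K)}$. Together with (6),

$$\Delta_{i,j}^2\le\rho(i,j)\big(2Q_t+64\ln(2K)\big).$$

A pair that has been compared $m$ times has resistance at most $1/m$.

Fix an integer $k\ge1$ and consider the bad rounds with $k-1\le Q_t<k$. In each, the designated pair $\{i,j\}$ has been compared at most $ck$ times. It is compared again with conditional probability at least $e^{-k/16}/c$. The total number of these repeat comparisons is at most $ck$, and is zero unless $Q\ge k-1$. Summing over $k$,

$$\mathbb E[\#\text{bad rounds}]\le c\,\mathbb E\sum_{k\le Q+1}ke^{k/16}\le c\,\mathbb E[e^{Q/12}].\tag{8}$$

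**Step 2: Compared pairs have large resistance.** Fix $i<j$, and consider the $m$-th round with $i_t^*=i$ and $j\in A_t$. For each sample drawn in that round, let $Z$ be the standardized value of $\theta_j-\theta_i$. It is conditionally standard normal.

Let $\Gamma$ be the least nonnegative number such that $\max(Z,0)^2\le4\ln m+\Gamma$ for all these variables. A union bound gives $\mathbb P(\Gamma>x)\le2K^2e^{-x/2}$, so $\mathbb E[\Gamma]\le c$.

In a comparison counted by $N_e$, with $e=\{i,j\}$, one sample has $\theta_j\ge\theta_i$. By (6),

$$\rho(i,j)\ge\Delta_e^2/\beta_e,\qquad\text{where }\ \beta_e=128\ln w_e+Y\ \text{ and }\ Y=1+2Q+32\Gamma.$$

**Step 3: Counting.** For integers $a,b\ge0$, let $E_{a,b}$ consist of the edges of $G$ with $\beta_e\in(2^{a-1},2^a]$ and $\Delta_e\in(2^{-b-1},2^{-b}]$. Deleting edges only increases resistances. Lemma 4 therefore applies to the comparisons counted on $E_{a,b}$, with $g=2^{a+2b+2}$. It gives

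$$\sum_{e\in E_{a,b}}\Delta_eN_e\le20\cdot2^{a+b}\,\mathrm{rk}(E_{a,b}).$$

The boxes $(2^{a-2},2^{a-1}]\times[2^{-b},2^{1-b})$ are disjoint and have measure $2^{a+b-3}$ under $dx\,ds/s^2$. For $(x,s)$ in such a box, every edge of $E_{a,b}$ has $\beta_e>x$ and $\Delta_e\le s$. Hence, by (1),

$$\sum_e\Delta_eN_e\le160\int_0^\infty F(\{e\in G:\beta_e>x\})\,dx=160\big(YF(G)+128\Phi\big).\tag{9}$$

**Combining the steps.** Since $F(G)\le c$ and $Q\le12e^{Q/12}$, inequalities (7)–(9) give

$$R(T)\le C\,\mathbb E[\Phi]+c\,\mathbb E[e^{Q/12}].$$

Every comparison has conditional expected regret at least $\frac12\min_{i<j}\Delta_{i,j}$, so $\mathbb E[n]\le cR(T)$. With $\gamma$ small enough, Lemma 5 bounds the last term of the display by $R(T)/2+\mathcal O(1)$. Rearranging proves the theorem. ∎

*Proof of Lemma 4.* First let $g=1$. Let the sequence have length $m$ and rank $q\ge1$, and track the number of maximal forests as the edges are added.

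The $q$ edges that join two components leave this number unchanged. By Kirchhoff's formula, every other edge multiplies it by $1+\rho\ge2$. Thus

$$2^{m-q}\le\binom mq\le(em/q)^q,$$

which forces $m\le5q$.

For general $g$, we distribute the edges among $g$ groups as they arrive. The conductance $1/\rho(u,v)=\min\{f^\top Lf:f_u-f_v=1\}$ is superadditive in $L$. So some group has conductance at most 1 between the endpoints of the new edge, and we put the edge there. The case $g=1$ then applies to each group. ∎

*Proof of Lemma 5.* We use the method of mixtures, as in Abbasi-Yadkori et al. (2011). Let $V$ range over the Laplacians of forests on $[K]$ with edge weights $2^{k_e}$, where $k_e\in\{0,1,\dots\}$. By (2),

$$M^V=\mathbb E_{z\sim\mathcal N(0,V^+)}\exp\big(z^\top S-\tfrac12z^\top Lz\big)$$

is a nonnegative supermartingale starting at 1.

Give $V$ the weight $\omega_V=2^{-K^2}\prod_e(k_e+2)^{-2}$. These weights sum to at most 1. Let $X$ be the supremum over time of $\sum_V\omega_VM^V$. Ville's inequality gives $\mathbb P(X\ge x)\le1/x$, and so $\mathbb E[X^{2/3}]\le3$.

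At a given time, take a spanning forest of maximum total multiplicity in the comparison multigraph. Obtain $V$ by rounding its multiplicities down to powers of two. Then $V\preceq L$.

A pair compared $m\geq1$ times is joined by a forest path with fewer than $K$ edges, each of weight at least $m/2$. By Cauchy–Schwarz, that pair contributes at most $2KV$ to $L$. Hence $L\preceq K^3V$.

Integrating over the common range of $V$ and $L$ gives

$$M^V\ge(1+K^3)^{-K/2}\exp\big(\tfrac12S^\top(V+L)^+S\big)\ge(1+K^3)^{-K/2}e^{Q_t/4}.$$

Writing $\nu=2+\log_2(n+1)$, we obtain $e^{Q/4}\le cX\nu^{2K}$, with $c$ depending only on $K$. Therefore $e^{Q/12}\le cX^{2/3}+c\nu^{4K/3}$. The lemma follows because $\nu^{4K/3}=o(n)$. ∎

### 4.5 PROOF OF THEOREM 3

We first show that every cut of $G$ must be explored. We then add up the cuts as in the moat-growing argument of Goemans and Williamson (1995). Throughout, $i_t^*$ and $G$ refer to the instance $\mu$.

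**Step 1: One cut.** For $B\subseteq[K]$, let $N(B)$ count the rounds in which exactly one of $i_t$ and $i_t^*$ lies in $B$. Suppose an edge $\{i,j\}\in G$, with $i<j$ and gap $\Delta$, crosses this cut. Since $N(B)$ is unchanged by taking complements, we may assume $j\in B$.

Define a second Bernoulli instance by

$$\mu'=\mu+\sigma\mathbf 1_B,\qquad b_t'=-\sigma\,\mathbf 1\{i_t^*\in B\}.$$

Here $\sigma\in[3\Delta/2,2\Delta]$ is chosen to keep the qualities distinct.

All reward means lie in $[1/4,3/4]$. The two instances give different reward laws only on pulls counted by $N(B)$. Each such pull has divergence at most $\frac{16}3\sigma^2\le22\Delta^2$. By the chain rule, the laws $\mathbb P$ and $\mathbb P'$ of the history satisfy

$$\mathrm{KL}(\mathbb P\|\mathbb P')\le22\Delta^2\,\mathbb E[N(B)].$$

By regularity, $w_{i,j}=\Omega(T)$. Let $\mathcal B$ be the event that the learner pulls an arm of $B$ in at least half of the rounds counted by $w_{i,j}$. Under $\mu$, this event entails regret $\Omega(T)$. Under $\mu'$, so does its complement, because in these rounds $j$ beats every available arm outside $B$ by at least $\Delta/2$.

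The hypothesis thus gives $\mathbb P(\mathcal B)+\mathbb P'(\mathcal B^{\mathsf c})=\mathcal O(T^{-1/2})$. By the Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2), this sum is at least $\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$. Therefore

$$\mathbb E[N(B)]\ge\frac{\ln T}{44\Delta^2}-\mathcal O(1).\tag{10}$$

The error term is uniform over the finitely many cuts and edges.

**Step 2: All cuts.** Fix $s>0$. At least $\mathrm{rk}(G_{\le2s})-\mathrm{rk}(G_{\le s})$ components of $G_{\le s}$, counting isolated arms, have an outgoing edge of $G$ with gap at most $2s$.

For such a component $B$, every round counted by $N(B)$ has regret greater than $s$, because $\{i_t^*,i_t\}$ is an edge of $G$ leaving $B$. A round is counted for at most two components. By (10),

$$\mathbb E\,\#\{t:\mu_{i_t^*}-\mu_{i_t}>s\}\ge\frac{\mathrm{rk}(G_{\le2s})-\mathrm{rk}(G_{\le s})}{352\,s^2}\,\ln T-\mathcal O(1).$$

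Integrate over $s\in(0,1)$. The left side gives $R(T)$. By (1), the right side gives $(2F(G)-F(G))\ln T/352-\mathcal O(1)$. ∎

## 5 EXAMPLES

We first evaluate $F(G)$ for the three availability settings simulated by Chatterjee et al., with all consecutive gaps equal to $\Delta$.

| Setting | Graph $G$ | $F(G)$ |
|---|---|---|
| All arms always available | Star at arm 1 | $\frac1\Delta\sum_{k<K}\frac1k$ |
| Arm 1 with one rotating rival | Star at arm 1 | $\frac1\Delta\sum_{k<K}\frac1k$ |
| Each arm available independently with probability $1/2$ (empty sets skipped) | Complete | $(K-1)/\Delta$ |

These sequences are regular, almost surely so in the last case. Under the assumptions of Theorem 3, random availability is thus harder than full availability by a factor of order $K/\ln K$.

Our last example shows that the additive constant in Theorem 2 can be exponential in $K$. Hamidi and Bayati (2020) found a similar failure for linear Thompson Sampling.

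**Proposition 3.** *For all large $K$, there are a Bernoulli instance with gaps at least $1/(20K)$ and an adaptive adversary for which Paired Thompson Sampling has $R(T)\ge T/50$ whenever $K^4\le T\le e^{K/4000}$.*

*Proof.* Let $\Delta=1/(20K)$, $\mu_i=\frac12-(i-1)\Delta$ and $b_t\equiv0$. For $i=1,\dots,K-1$ in turn, the adversary offers $\{i,i+1\}$ until this pair has been compared $K^2$ times. The outcomes, signed to estimate $\mu_i-\mu_{i+1}$, are independent $\pm1$ variables with mean $\Delta$. If their average exceeds $\Delta$, the adversary continues until there are $2K^2$ comparisons. After the last pair, it offers $\{1,K\}$ forever.

During the first phase the multigraph is a path. Suppose the current pair has $m\ge1$ outcomes with average $\bar y$. The two samples then disagree with probability at least

$$\mathbb P\big(\mathcal N(0,1)>\sqrt m\,|\bar y|/4\big)\ge e^{-m\bar y^2/16}/C.$$

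The variable $\sqrt m(\bar y-\Delta)$ is 1-subgaussian and $m\Delta^2\le1$, so $\mathbb E[e^{m\bar y^2/16}]\le C$. The first phase therefore has expected length at most $CK^3$. With probability tending to one, it ends within $K^4/2$ rounds.

Let $\zeta$ be the error of the average of a pair's first $K^2$ outcomes. The pair's final average has expected error

$$\mathbb E[\zeta;\zeta\le0]+\tfrac12\mathbb E[\zeta;\zeta>0]=-\tfrac14\mathbb E|\zeta|.$$

The central limit theorem gives $K\,\mathbb E|\zeta|\to\sqrt{2/\pi}$.

At the end of the first phase, $\hat\mu_1-\hat\mu_K$ is the sum of the $K-1$ independent final averages. Its variance is at most $2/K$, and its mean tends to $\frac1{20}-\frac14\sqrt{2/\pi}<-0.14$. So it is below $-0.1$ with probability tending to one.

Since $\rho(1,K)\le1/K$, each sample then prefers arm 1 with probability at most $e^{-K/3200}$, and the state does not change until one does. With probability tending to one, arm $K$ is pulled in all of the at least $T/2$ remaining rounds. Each of these costs $(K-1)/(20K)$. ∎

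## 6 CONCLUDING REMARKS

Additive confounding between availability and rewards leaves the rates of stochastic sleeping bandits largely intact, even against an adversary who sees every reward. The minimax regret is $\sqrt{KT}$ up to powers of $\ln K$. The known logarithmic bounds hold up to constants, and their sum of inverse gaps is the weight of a maximum spanning tree.

Three questions remain open. We do not know the correct power of $\ln K$ in Theorem 1. We do not have one algorithm that satisfies both Theorem 1(a) and Theorem 2. Finally, our proofs rely on additivity, and it would be useful to treat a hidden factor that multiplies all rewards.
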